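# A short proof of the stability criterion for threshold networks over undirected signed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goles, Montealegre, Ríos-Wilson and Sené characterized the undirected signed graphs on which every threshold network converges to fixed points. They are the graphs whose nonempty induced subgraphs all have negative stability index. We give a short, self-contained proof of this theorem and of its extension to periodic update schemes.

An induced subgraph and a choice of signs on its nodes are encoded by one vector in $\{-1,0,1\}^n$. Each direction of the theorem then comes from expanding a quadratic form once. The necessity proof needs no case analysis and no optimal configuration, and it gives the thresholds and the limit cycle by a formula. The argument also covers every symmetric integer matrix whose diagonal entries are at most $1$.

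**Keywords:** discrete dynamical systems, threshold networks, signed graphs, stability index

## 1. Introduction

Threshold networks go back to the formal neurons of McCulloch and Pitts [1]. Each node holds one of two states and revises it by comparing a weighted sum of states with a threshold. When the weights are symmetric, the long-term behavior is very restricted. Goles and Olivos [2] showed that parallel updating leads to orbits of period one or two. Energy functions [3, 4, 5] give conditions under which only fixed points remain.

One can ask which interaction graphs force convergence to fixed points for all thresholds. Goles and Ruz [6] answered this for unsigned graphs. Goles, Montealegre, Ríos-Wilson and Sené [7] answered it for signed graphs by means of a parameter $\mathcal S$, the *stability index*. They proved that the parallel dynamics has no limit cycle, whatever the thresholds, if and only if $\mathcal S<0$ on every nonempty induced subgraph [7, Theorems 2 and 3]. They also extended the sufficient condition to periodic update schemes [7, Theorem 4]. We know of no other proof for signed graphs.

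The longer half of their proof is necessity. It selects a minimal subgraph with $\mathcal S\ge 0$, and then an optimal configuration on that subgraph. The effect of deleting a node is examined separately for each type of self-loop. For a positive loop, this means sorting the neighbors into four classes and comparing the antifrustration indices of two graphs. Further lemmas produce a limit cycle on the subgraph and extend it to the whole graph.

In this article we treat the subgraph and the configuration as a single vector $y\in\{-1,0,1\}^n$, and we ask only that $y^{\mathsf T}Wy+y^{\mathsf T}y\le 0$, where $W$ is the interaction matrix. Deleting a node now means setting a coordinate to zero. Its effect is given by one identity, valid for all types of loop. No configuration has to be optimal, and no two indices are compared. Since $y$ is defined on the whole graph, the thresholds and the limit cycle can be written down directly.

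Several ingredients are not new. The quadratic expression for $\mathcal S$ is a form of [7, Lemma 3]. The sufficiency proof is the classical energy computation of [3, 4, 5], as applied in [7, Lemmas 4 and 6 and Theorem 4]. Taking a minimal counterexample and freezing nodes by extreme thresholds are also ideas used in [7]. Our contribution is the short necessity proof of Section 4.2, together with the extension to integer weights that it allows. Everything we use is proved below. In particular, the period-two theorem of [2] is not needed.

### 1.1. Structure of the article

Section 2 fixes the model. Section 3 recalls the stability index and expresses it by a quadratic form. Section 4 proves both directions of the characterization. Section 5 treats periodic update schemes, including a converse for block-sequential ones. Section 6 considers more general weights.

## 2. Preliminaries

**Signed graphs.** Let $G=(V,E)$ be an undirected graph on $V=\{1,\dots,n\}$, with self-loops allowed. Together with a map $w:E\to\{-1,1\}$ it forms a *signed graph* $(G,w)$. Its *interaction matrix* $W=(w_{ij})$ has $w_{ij}=w(\{i,j\})$ if $\{i,j\}\in E$, and $w_{ij}=0$ otherwise. Thus $W$ is symmetric. We write $(G[U],w)$ for the signed subgraph induced by $U\subseteq V$. Induced subgraphs are always taken to be nonempty.

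**Threshold networks.** A *threshold vector* $b\in\mathbb Z^n$ defines a *threshold network* $(G,w,b)$. Its *configurations* are the vectors $x\in\{-1,1\}^n$. When node $i$ is updated, it takes the sign of $(Wx-b)_i$, and it keeps its state if this number is zero. All quantities are integers, so the rule can be stated as follows:

$$
\text{an updated node } i \text{ changes state}\iff x_i\,(Wx-b)_i\le -1. \tag{1}
$$

The *parallel* dynamics is the map $F$ that updates all nodes at once. A *limit cycle* is a periodic orbit other than a fixed point. It is *total* if it has the form $x\mapsto -x\mapsto x$. The network is *stable* if it has no limit cycle, or equivalently if every orbit reaches a fixed point.

**Periodic update schemes.** For $I\subseteq V$, let $f_I$ be the map that updates the nodes of $I$ simultaneously and leaves the others unchanged. Thus $F=f_V$. A *periodic update scheme* is a sequence $\mu=(I_1,\dots,I_p)$ of subsets of $V$, called *blocks*. It is *block-sequential* if the blocks partition $V$. The network $(G,w,b,\mu)$ evolves by $F_\mu=f_{I_p}\circ\dots\circ f_{I_1}$, and it is *stable* if $F_\mu$ has no limit cycle.

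## 3. Stability Index of a Graph

**Antibalanced graphs.** A signed graph is *antibalanced* if its nodes can be given signs $y_i\in\{-1,1\}$ such that $w_{ij}y_iy_j=-1$ on every edge with $i\neq j$. The *antifrustration index* $\rho(G,w)$ is the least number of edges whose deletion leaves an antibalanced graph. As in [7, Equation (2)], self-loops do not count towards $\rho$.

**The stability index.** Suppose that $(G,w)$ has $n$ nodes, $d^+$ positive loops, $d^-$ negative loops and $m$ other edges. Its *stability index* [7] is

$$
\mathcal S(G,w)=-n-d^++d^-+2m-4\rho(G,w).
$$

**Moves.** We call a nonzero vector $y\in\{-1,0,1\}^n$ a *move*, because half the difference of two distinct configurations is such a vector. Its *support* is $\operatorname{supp}y=\{i:y_i\ne0\}$. We set

$$
Q(y)=y^{\mathsf T}Wy+y^{\mathsf T}y=\sum_{i\in\operatorname{supp}y}\bigl(y_i(Wy)_i+1\bigr). \tag{2}
$$

The following lemma is the only place where edges are counted.

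**Lemma 1.** *For every nonempty $U\subseteq V$,*

$$
\mathcal S(G[U],w)=-\min\{Q(y): y \text{ is a move with support } U\}.
$$

*Proof.* Let $m,d^+,d^-$ refer to $G[U]$. For a move $y$ with support $U$, let $r(y)$ be the number of non-loop edges of $G[U]$ with $w_{ij}y_iy_j=1$. These are exactly the edges that must be deleted for $y$ to witness antibalance, so $\min_y r(y)=\rho(G[U],w)$. The other $m-r(y)$ non-loop edges have $w_{ij}y_iy_j=-1$. Each non-loop edge appears twice in $y^{\mathsf T}Wy$, and each loop appears once. Hence

$$
Q(y)=|U|+d^+-d^--2m+4r(y).
$$

Taking the minimum over $y$ gives the result. ∎

## 4. Stability of Synchronous Dynamics

Theorems 1 and 2 below together form the characterization of [7].

### 4.1. A sufficient condition for stability

We use the classical energy $L(x)=-\frac12x^{\mathsf T}Wx+b^{\mathsf T}x$.

**Lemma 2.** *Let $I\subseteq V$, and let $x$ be a configuration with $f_I(x)\neq x$. Write $f_I(x)=x-2y$. Then $y$ is a move with support in $I$, and*

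$$
L(f_I(x))\le L(x)-2Q(y).
$$

*Proof.* We have $y_i=x_i$ if node $i$ changes state, and $y_i=0$ otherwise. So $y$ is a move with support in $I$. Summing (1) over this support gives $y^{\mathsf T}(Wx-b)\le-y^{\mathsf T}y$. Since $W$ is symmetric,

$$
L(x-2y)-L(x)=2y^{\mathsf T}(Wx-b)-2y^{\mathsf T}Wy\le-2Q(y). \qquad ∎
$$

**Theorem 1** ([7, Theorem 2]). *If every induced subgraph of $(G,w)$ has negative stability index, then $(G,w,b)$ is stable for every $b\in\mathbb Z^n$.*

*Proof.* By Lemma 1, $Q(y)>0$ for every move $y$. By Lemma 2, $L(F(x))<L(x)$ whenever $F(x)\ne x$. So an orbit never returns to a configuration that it has left. ∎

**Remark 1.** Lemma 2 also gives [7, Theorem 1], which says that a total limit cycle forces $\mathcal S(G,w)\ge0$. Applied to both steps of $x\mapsto-x\mapsto x$, it yields $L(x)\le L(x)-4Q(x)$. Lemma 1 then gives $\mathcal S(G,w)\ge-Q(x)\ge0$.

### 4.2. Necessity of the condition

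**Theorem 2** ([7, Theorem 3]). *Suppose that $\mathcal S(G[U],w)\ge0$ for some nonempty $U\subseteq V$. Then $(G,w,b)$ is unstable for some $b\in\mathbb Z^n$. More precisely, $b$ can be chosen so that $F$ exchanges two distinct configurations that agree outside $U$.*

*Proof.* By Lemma 1, there is a move $y$ with $\operatorname{supp}y\subseteq U$ and $Q(y)\le0$. Take one whose support is as small as possible. We claim that

$$
y_k(Wy)_k\le-1\qquad\text{for all }k\in\operatorname{supp}y. \tag{3}
$$

Suppose instead that $y_k(Wy)_k\ge0$ for some $k\in\operatorname{supp}y$. The term of index $k$ in (2) is then positive, so it is not the only term. Setting the $k$-th coordinate of $y$ to zero therefore leaves a move $y'$. Since $w_{kk}\le1$,

$$
Q(y')=Q(y)-2y_k(Wy)_k+w_{kk}-1\le Q(y)\le0. \tag{4}
$$

This contradicts the choice of $y$ and proves (3).

Now let $z\in\{0,1\}^n$ be the indicator vector of $V\setminus\operatorname{supp}y$, and put

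$$
b=Wz-nz.
$$

For each of the two configurations $x=z\pm y$ we have $Wx-b=nz\pm Wy$. Hence

$$
x_i(Wx-b)_i=
\begin{cases}
y_i(Wy)_i\le-1 & \text{if } i\in\operatorname{supp}y,\\[2pt]
n\pm(Wy)_i\ge0 & \text{otherwise.}
\end{cases}
$$

By (1), exactly the nodes of $\operatorname{supp}y$ change state. So $F$ exchanges $z+y$ and $z-y$. ∎

**Remark 2.** The proof of (3) is a signed version of a familiar vertex-deletion argument; compare [8, Proposition 1.2.2]. Suppose that every node has a positive loop, that all other edges are negative, and that $y$ is the indicator vector of a set $A$. Then $Q(y)\le0$ says that $A$ spans at least $|A|$ non-loop edges. Condition (3) says that every node of $A$ has at least two other neighbors in $A$. Step (4) removes a leaf or an isolated node.

## 5. Periodic dynamics

Lemma 2 holds for any set of updated nodes, so no further computation is needed. The first assertion below is [7, Theorem 4].

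**Theorem 3.** *Let $\mu=(I_1,\dots,I_p)$ be a periodic update scheme. If $\mathcal S(G[U],w)<0$ for every nonempty set $U$ contained in a block, then $(G,w,b,\mu)$ is stable for every $b\in\mathbb Z^n$. If $\mu$ is block-sequential, the converse also holds.*

*Proof.* By Lemma 1, $Q$ is positive on every move whose support lies in a block. By Lemma 2, each $f_{I_k}$ either fixes a given configuration or strictly lowers its energy. Hence $L(F_\mu(x))<L(x)$ whenever $F_\mu(x)\ne x$, and there is no limit cycle.

For the converse, let $\mu$ be block-sequential, and suppose that $\mathcal S(G[U],w)\ge0$ for some nonempty $U\subseteq I_k$. Take the thresholds and the two configurations given by Theorem 2. In these configurations only nodes of $U$ change state when updated. So $f_{I_k}$ exchanges the two configurations. Every other block is disjoint from $U$, so its map fixes both. Thus $F_\mu$ exchanges them. ∎

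**Remark 3.** The converse can fail when blocks overlap. A single node with a negative loop has $\mathcal S=0$. For $\mu=(\{1\},\{1\})$, however, $F_\mu$ is the square of a map on a two-element set. It is therefore constant or the identity, and it has no limit cycle.

## 6. Discussion

Once Lemma 1 has translated the stability index into $Q$, the proofs use very little about $W$. Lemma 2 needs only symmetry and integrality, and (4) needs in addition that $w_{kk}\le1$. In the formula for $b$, the factor $n$ can be replaced by $\sum_{i,j}|w_{ij}|$. The same lines therefore prove the following statement.

> Let $W$ be a symmetric integer matrix whose diagonal entries are at most $1$. The parallel dynamics defined by (1) is stable for every $b\in\mathbb Z^n$ if and only if $y^{\mathsf T}Wy+y^{\mathsf T}y>0$ for every nonzero $y\in\{-1,0,1\}^n$.

The bound on the diagonal cannot be raised. For

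$$
W=\begin{pmatrix}2&2\\2&0\end{pmatrix}
$$

the move $y=(1,-1)$ has $Q(y)=0$, yet the network is stable for every $b$. Indeed, by (1), node $1$ can change state only when $x_1b_1\ge1$, so it changes at most once. Once node $1$ has settled, node $2$ receives a constant input and changes at most once more. Networks with heavier positive loops thus require a different criterion.
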